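\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\POW}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Power Cost of Exact Randomization Tests in the Normal Linear Model with Arbitrary Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizing the allocation in a two-arm experiment gives the best covariate balance, but an exact randomization test needs many dissimilar allocations. We determine what this conflict costs in the linear model with an additive effect, normal errors of known covariance and $p$ arbitrary fixed covariates, where $p$ may be comparable to the sample size $n$. Let $I_k$ be the information in the best single allocation after an adversary has added $k$ covariates. Finite-sample bounds over all designs and all randomization tests show that the best efficiency, relative to the best deterministic design, is $\lim_k\lim_n I_k/I_0$. This holds at every one-sided level below $1/2$ if power must withstand an unobserved fixed component of large bounded norm. Without such a component it holds as the level tends to zero. A simple design attains this efficiency: optimize, add the allocation found to the covariates, repeat, and randomize over the results.

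With iid errors and unrestricted group sizes, this design loses the information of at most $\sum_i h_i^2+o(n)$ subjects, where the $h_i$ are the leverages. Complete randomization, and rerandomization with acceptance probability $e^{-o(n)}$, lose at least $\sum_i h_i-o(n)$. If moreover the leverages are equal and $n-p\to\infty$, the efficiency is at least $2/\pi$. Both guarantees are sharp. We also prove the conjecture of Krieger, Azriel, Sklar and Kapelner that power decreases with the allocation correlation in their equicorrelated model.
\end{abstract}

\section{Introduction}\label{sec:intro}

We ask how powerful a randomization test can be when the experimenter is free to choose both the design and the test statistic. There are $n$ \emph{subjects} whose \emph{covariates} are known in advance. An \emph{allocation} sends each subject to treatment or control, and a \emph{design} is a distribution on allocations. An experimenter who trusts a model can use the single best allocation and a model-based test. One who wants a test that is exact for all responses must randomize. The dispute over this choice goes back to Fisher and \citet{Student1938}.

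\citet{Krieger2020} identified three features of a design that drive the power of the randomization test: covariate balance, the number of allocations and their orthogonality. Their theory treats balance as perfect and all pairs of allocations as equally correlated. For many covariates they suggested stricter rerandomization, and they left open whether numerical optimization can supply allocations that are both well balanced and nearly orthogonal. With many covariates these two aims can be incompatible, so one must also ask what the best compromise is.

We answer these questions to first order in the normal linear model with known error covariance. In a sense made precise below, \emph{exactness for all responses costs as much as adjusting for a few additional covariates chosen by an adversary}. The proof yields a design that pays no more than this and needs only repeated calls to a deterministic optimizer.

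Section~\ref{sec:formulation} sets up the problem and Section~\ref{sec:results} gives the general results. Section~\ref{sec:examples} evaluates the cost for iid errors and for field trials. Section~\ref{sec:discussion} relates the findings to earlier work. Formal statements and proofs are in the Appendix.

\section{Formulation}\label{sec:formulation}

An allocation $w$ belongs to a set $\W\subseteq\{-1,+1\}^n$ that is closed under $w\mapsto-w$. Examples are the whole cube and the allocations with equal group sizes. The response is
\begin{equation}\label{eq:model}
y=\beta w+X\theta+u+\z,\qquad \z\sim\mathcal N(0,V),\qquad u^\top V^{-1}u\le K .
\end{equation}
Here $\beta>0$, $X$ is a fixed $n\times p$ matrix of rank $p$, $\theta$ is unknown and $\z$ is independent of $w$. The known positive definite matrix $V$ can express spatial dependence or a Gaussian process prior on a nonlinear covariate effect. The vector $u$ is a fixed unobserved component. The case $K=0$, $V=I$ with one covariate is the model simulated by \citet{Krieger2020}. The error $\z$ has squared norm about $n$ in the same metric, so any $K=o(n)$ is a slight departure from the normal model.

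Fix $0<\alpha<1/2$ and write $z_\alpha=\Phi^{-1}(1-\alpha)$. Given a design $\mu$ on $\W$, a \emph{randomization test} is a rejection probability $\psi(w,y)\in[0,1]$ with
\begin{equation}\label{eq:valid}
\sum_w\mu(w)\psi(w,y)\le\alpha\qquad\text{for every }y\in\reals^n .
\end{equation}
These are exactly the tests that have level $\alpha$ under the sharp null hypothesis of no effect, whatever the responses. The model is used only to evaluate power:
\[
\POW_K(\mu,\psi)=\inf_{\theta,u}\E\,\psi(w,y),\qquad \POW^*_K=\sup_{\mu,\psi}\POW_K(\mu,\psi).
\]

The \emph{information} in an allocation is
\[
I(w\mid X)=\min_\theta\,(w-X\theta)^\top V^{-1}(w-X\theta),
\]
the reciprocal of the variance of the generalized least squares (GLS) estimate of $\beta$. When $V=I$ it equals $n$ minus the Mahalanobis imbalance $w^\top X(X^\top X)^{-1}X^\top w$. Our central quantity is
\begin{equation}\label{eq:Ik}
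I_k=\min_{U\in\reals^{n\times k}}\ \max_{w\in\W}\ I(w\mid X,U).
\end{equation}
An adversary adds $k$ covariates, and the experimenter, having seen them, picks the best single allocation. This definition involves no randomization and no test.

We assume $I_0>0$ and put $\gamma=\beta\sqrt{I_0}$. When $K=0$, the best deterministic allocation with the GLS $z$-test has power $\Phi(\gamma-z_\alpha)$. This is our benchmark. A procedure with power $\Phi(\gamma\sqrt\eta-z_\alpha)$ has \emph{efficiency} $\eta$.

\section{Results}\label{sec:results}

We begin with the design, which we call \emph{sequential optimization}.
\begin{enumerate}
\item For $j=1,\dots,R$, choose $w_j\in\W$ to maximize $J_j=I(w_j\mid X,w_1,\dots,w_{j-1})$.
\item Draw the allocation uniformly from $\{\pm w_1,\dots,\pm w_R\}$.
\item Let $T_j$ be the standardized GLS coefficient of $w_j$ in the regression of $y$ on $X,w_1,\dots,w_j$, and give $\pm w_j$ the score $\pm T_j$. Reject if at most $\lfloor2\alpha R\rfloor$ of the $2R$ scores are as large as the score of the allocation drawn.
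\end{enumerate}
We require $J=\min_jJ_j>0$. The procedure does not depend on $\beta$ or on the scale of $V$. Note that the \emph{allocations} need not be orthogonal. The nested regressions make the $T_j$ exactly independent under the model.

Theorem~\ref{thm:lower} shows that the test is exact and that
\begin{equation}\label{eq:lower}
\POW_K\ \ge\ \Phi\big(\beta\sqrt J-z_\alpha\big)-\frac{2}{\sqrt{\alpha R}}-\frac{\gamma^2+K}{\alpha R},
\qquad\text{where } J\ge I_{R-1}.
\end{equation}
In the other direction, Theorem~\ref{thm:upper} bounds all designs and tests at once. For every $k\ge1$ and $K>0$,
\begin{equation}\label{eq:upper}
\POW_K^*\ \le\ \Phi\left(\gamma\sqrt{\frac{I_k}{I_0}+\frac{5k}{K}}-z_\alpha\right)+e^{-k}.
\end{equation}
The error terms in these bounds do not depend on $n$, $p$, $X$, $V$ or $\W$. To state limits we consider a sequence of experiments with $n\to\infty$, holding $\alpha$ and $\gamma$ fixed.

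\begin{assumption}[Convergence of the information ratios]\label{ass}~\\
For each $k$, the ratio $I_k/I_0$ has a limit $\eta_k$. We write $\eta=\lim_{k\to\infty}\eta_k$.
\end{assumption}

Every sequence of experiments has a subsequence that satisfies this assumption. Taking $k\ll K\ll R$ makes the two bounds meet (Corollary~\ref{cor:limit}):
\begin{equation}\label{eq:main}
\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \big|\POW_K^*-\Phi(\gamma\sqrt\eta-z_\alpha)\big|=0 .
\end{equation}
Thus the best efficiency is $\eta$ at every level and effect size. When $\eta>0$, sequential optimization attains it.

One might suspect that the loss $1-\eta$ is caused only by the unobserved component. We therefore turn to $K=0$, where the only burden is the exactness requirement~\eqref{eq:valid}. Given extra covariates $U$, let $\POW^U$ be the largest value of $\POW_0(\mu,\psi)$ when \eqref{eq:valid} is replaced by a model-based requirement: the rejection probability equals $\alpha$ whenever $y\sim\mathcal N(X\theta+U\vartheta,V)$ independently of $w$. Theorem~\ref{thm:equiv} shows that
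\begin{equation}\label{eq:equiv}
0\ \le\ \inf_{U\in\reals^{n\times k}}\POW^U-\POW_0^*\ \le\ C(\alpha,\gamma)\,k^{-1/20}.
\end{equation}
So, uniformly over all experiments, protecting the level against every response vector costs hardly more than protecting it against $k$ well-chosen covariates.

The number $\eta$ governs this case too (Theorem~\ref{thm:pure} and Corollary~\ref{cor:pure}). At each fixed $\alpha$ and $\gamma$,
\begin{equation}\label{eq:free}
\POW_0^*\to\Phi(\gamma-z_\alpha)\quad\text{if and only if}\quad\eta=1 .
\end{equation}
This characterizes the experiments in which randomization is asymptotically free. For small levels the efficiency is again $\eta$. If $\gamma=tz_\alpha$ with $t>0$ fixed, and we let $n\to\infty$ and then $\alpha\to0$, then
\begin{equation}\label{eq:smallalpha}
\POW_0^*\to1\ \text{ if } t^2\eta>1,\qquad \POW_0^*\to0\ \text{ if } t^2\eta<1 .
\end{equation}

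Exact optimization in Step 1 is not needed. The power bound in \eqref{eq:lower} holds for any $w_1,\dots,w_R$ with $J>0$, and $J$ can be computed before the experiment. When $\W$ is the whole cube, semidefinite rounding gives $J\ge(2/\pi-\varepsilon)I_{R-1}$ in randomized polynomial time. Guaranteeing a factor above $2/\pi$ is NP-hard (Theorem~\ref{thm:comp}).

Finally, our scores are uncorrelated, which is the case that \citet{Krieger2020} expected to be best. They conjectured that, in their model with common correlation $\rho$, power decreases in $\rho$ for every $R$, and they proved this for $R=2$. Theorem~\ref{thm:rho} proves the conjecture.

\section{Examples}\label{sec:examples}

In this section $\W$ is the whole cube. First let $V=I$, and let $h_1,\dots,h_n$ be the leverages, that is, the diagonal entries of $X(X^\top X)^{-1}X^\top$. They sum to $p$.

A uniformly random allocation has expected information $n-\sum_ih_i$. Theorem~\ref{thm:rerand} shows that rerandomization does no better to first order, whatever its balance criterion and test statistic, if its acceptance probability is $e^{-o(n)}$. In contrast, Theorem~\ref{thm:lev} gives
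\begin{align}
I_k&\ \ge\ n-\sum_ih_i^2-2k,\label{eq:lev1}\\
I_k&\ \ge\ (n-p-k)\left(\frac{2}{\pi(1-\min_ih_i)}+1-\frac2\pi\right).\label{eq:lev2}
\end{align}
The first bound says that sequential optimization replaces each leverage in the loss by its square.

Suppose the leverages are equal, $p/n\to\kappa$, $n-p\to\infty$, $K=o(n-p)$ and $\beta=b/\sqrt n$. Choose $R$ with $1+K\ll R\ll n-p$. Then \eqref{eq:lower}, \eqref{eq:lev1} and \eqref{eq:lev2} give
\begin{equation}\label{eq:equal}
\liminf_n\POW_K\ \ge\ \Phi\Big(b\sqrt{\max\{1-\kappa^2,\ 1-(1-2/\pi)\kappa\}}-z_\alpha\Big).
\end{equation}
Under these conditions an exact test retains the information of at least $63\%$ of the subjects, even when the covariates use almost all the degrees of freedom. The table shows the limiting fraction retained.

\begin{center}
\begin{tabular}{lccccc}
\hline
$\kappa$ & $1/5$ & $1/3$ & $1/2$ & $9/10$ & $1$\\ \hline
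Rerandomization, at most & $0.80$ & $2/3$ & $0.50$ & $0.10$ & $0$\\
Sequential optimization, at least & $0.96$ & $8/9$ & $0.81$ & $0.67$ & $2/\pi$\\ \hline
\end{tabular}
\end{center}

Theorem~\ref{thm:sharp} constructs covariates with equal leverages for which $\eta=1-\kappa^2$ at $\kappa=1/3,1/5,\dots$, and for which $\eta=2/\pi$ at $\kappa=1$. So the guarantee is sharp at these points. In each construction some allocation balances all covariates \emph{perfectly}, so that $I_0=n$. The whole loss is then the cost of randomizing.

Field trials, the setting of the original dispute, behave differently. Suppose that $V^{-1}$ has bounded entries and links only neighbors in a planar graph of bounded degree. If $p=o(n)$ and $I_0$ is of order $n$, Theorem~\ref{thm:planar} gives $\eta=1$. On such a field a well-designed randomization test is asymptotically as powerful as the best systematic arrangement with its model-based test.

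\section{Discussion}\label{sec:discussion}

In model~\eqref{eq:model}, the first-order tradeoff between balance and randomness is described by the sequence $I_0\ge I_1\ge\cdots$. If a few extra covariates cannot spoil the deterministic optimum, there is no tradeoff. Whatever they can spoil is lost to every randomization test, in the senses of \eqref{eq:main} and \eqref{eq:smallalpha}.

Most earlier work on this tradeoff concerns the variance of an estimator. \citet{Wu1981} justified randomization by minimax robustness. \citet{Bertsimas2015} and \citet{Kallus2018} optimized balance, and \citet{Kapelner2021}, \citet{Harshaw2024} and \citet{Cytrynbaum2026} studied compromises between balance and robustness. \citet{Kallus2021} constrained a minimax variance design so that a randomization test is possible. \citet{WangLi2022} showed that rerandomization reaches ideal precision when the number of covariates grows slowly. On the testing side, \citet{Koning2024} gained power from orthogonal transformations, and \citet{KimKim2026} characterized permutation schemes that match the $z$-test. We know of no earlier determination of the best efficiency over all designs and randomization tests for arbitrary covariates.

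Several of our ingredients are known. The number $\sqrt{I_k}$ is a Kolmogorov width, and Step 1 is the greedy algorithm of reduced basis methods \citep{Binev2011}. Most powerful randomization tests go back to \citet{LehmannStein1949}. Our upper bounds vary the null distribution, as in the minimax converse of channel coding \citep{Polyanskiy2013}. The proof of \eqref{eq:equiv} uses a second moment argument in the spirit of \citet{Diaconis1984}. The constant $2/\pi$ comes from \citet{Nesterov1998}. \citet{Bhat2020} used it to approximate the best deterministic allocation, and \citet{Guo2025} built designs from Gaussian rounding. Inequality~\eqref{eq:lev1} rests on a theorem of \citet{Ball2009}. The weaker imbalance bound $p\max_ih_i$ follows from the argument of \citet{Beck1981} or from \citet{Harshaw2024}.

\subsection{Further Research}

Our optimality results are first order. The constants in \eqref{eq:lower} are crude, and sequential optimization needs $R\le n-p$. The results therefore do not contradict the advice of \citet{Krieger2020} for small experiments with few covariates.

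Three questions remain open. The first is the sharp constant in \eqref{eq:equal} at the other values of $\kappa$. The second is the true rate in \eqref{eq:equiv}. The third is the best power when the error is entirely fixed and not normal. Theorem~\ref{thm:fixed} is a first step: with equal leverages and $n-p\to\infty$, the guarantee $2/\pi$ holds for every fixed error vector.

\appendix
\section{Technical Results and Proofs}

The proofs use the following notation.

\begin{center}
\begin{tabular}{cl}
\hline
Expression & Description\\ \hline
$\HH$ & The orthogonal complement of the columns of $V^{-1/2}X$\\
$P_\UU$ & The orthogonal projection onto a subspace $\UU$\\
$v_w=P_\HH V^{-1/2}w$ & The residual of an allocation\\
$r=P_\HH V^{-1/2}y$ & The residual of the response\\
$g$ & A standard normal vector in $\HH$\\
$\phi,\ \Phi$ & The standard normal density and distribution function\\ \hline
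\end{tabular}
\end{center}

Under \eqref{eq:model} we have $r=\beta v_w+a+g$, where $a=P_\HH V^{-1/2}u$ ranges over the ball $|a|^2\le K$ in $\HH$. Also $I(w\mid X)=|v_w|^2$, so $\beta|v_w|\le\gamma$. If $\UU$ is the column space of $P_\HH V^{-1/2}U$ and $v_w^\perp=v_w-P_\UU v_w$, then $I(w\mid X,U)=|v_w^\perp|^2$. Hence $I_k=\min_\UU\max_w|v^\perp_w|^2$ over subspaces $\UU\subseteq\HH$ of dimension at most $k$. The minimum is attained by compactness.

We use the following bound of \citet{Laurent2000}. If $\E e^{tS/2}\le(1-t)^{-d/2}$ for $0<t<1$, as when $S\sim\chi^2_d$, then
\begin{equation}\label{eq:LM}
\Prob\big(S>d+2\sqrt{dx}+2x\big)\le e^{-x}\qquad(x>0).
\end{equation}

\begin{theorem}\label{thm:lower}
Let $w_1,\dots,w_R\in\W$ be any allocations with $J>0$. The design and test of Steps 2 and 3 satisfy \eqref{eq:valid}, and
\[
\POW_K\ge\Phi\big(\beta\sqrt J-z_\alpha\big)-\frac2{\sqrt{\alpha R}}-\frac{\gamma^2+K}{\alpha R}.
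\]
If each $w_j$ achieves at least a fraction $c$ of the maximum in Step 1, then $J\ge cI_{R-1}$.
\end{theorem}

\begin{proof}
For the last claim, take $U=(w_1,\dots,w_{j-1})$ in \eqref{eq:Ik}. This gives $J_j\ge cI_{j-1}\ge cI_{R-1}$.

Put $\ell=\lfloor2\alpha R\rfloor$. The scores depend only on $y$, and for each $y$ at most $\ell$ of the $2R$ allocations lead to rejection. This gives \eqref{eq:valid}. For the power bound we may assume $\alpha R\ge1$, so that $2\le\ell\le R-1$.

Let $q_1,\dots,q_R$ be the Gram--Schmidt orthonormalization of $v_{w_1},\dots,v_{w_R}$. Then $T_j=\ip{q_j}{r}$ and $\ip{q_j}{v_{w_j}}=\sqrt{J_j}$. Suppose the allocation drawn is $\epsilon w_i$ with $\epsilon=\pm1$. The $T_j$ are then independent normal variables with unit variance. Their means $m_j$ satisfy
\[
\sum_jm_j^2\le|\epsilon\beta v_{w_i}+a|^2\le2(\gamma^2+K).
\]
The score $\epsilon T_i$ has mean at least $x=\beta\sqrt J+\epsilon a_i$, where $a_i=\ip{q_i}{a}$.

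Let $\tau$ be the $\ell$th largest of the $|T_j|$ with $j\ne i$, and put $\hat\alpha=\Phi(-\tau)$. The test rejects if $\epsilon T_i>\tau$. So it rejects with probability at least $\E f(\hat\alpha)$, where $f(t)=\Phi(x-z_t)$. The function $f$ is increasing, with $f(0)=0$ and $f'(t)=\exp(xz_t-x^2/2)$. If $x\ge0$ it is concave. If $x<0$ its derivative is at most $1$ on $(0,\alpha]$. In both cases
\begin{equation}\label{eq:roc}
f(\hat\alpha)\ge f(\alpha)-(\alpha-\hat\alpha)_+/\alpha .
\end{equation}

For $0<s<\alpha$, the event $\hat\alpha<\alpha-s$ is the event $N\ge\ell$, where $N$ counts the $j\neq i$ with $|T_j|>z_{\alpha-s}$. Since $|\phi'|\le1/4$, for all $t$ and $m$ we have
\begin{equation}\label{eq:taylor}
|\Phi(t+m)+\Phi(t-m)-2\Phi(t)|\le m^2/4 .
\end{equation}
Hence $\E N\le2R(\alpha-s)+(\gamma^2+K)/2$. It follows that $\ell-\E N\ge2R(s-s_0)$, where $s_0=(2+\gamma^2+K)/(4R)$. For $s>s_0$ we also have $\operatorname{Var}N\le\E N\le2\alpha R$. Cantelli's inequality now gives
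\[
\E(\alpha-\hat\alpha)_+\le s_0+\int_0^\infty\frac{ds}{1+2Rs^2/\alpha}=s_0+\frac\pi2\sqrt{\frac{\alpha}{2R}} .
\]

Finally, average \eqref{eq:roc} over $\epsilon$ and $i$. By \eqref{eq:taylor} and $\sum_ia_i^2\le K$, the average of $f(\alpha)$ is at least $\Phi(\beta\sqrt J-z_\alpha)-K/(8R)$. The total error is at most
\[
\frac K{8R}+\frac{2+\gamma^2+K}{4\alpha R}+\frac{\pi}{2\sqrt{2\alpha R}}\ \le\ \frac2{\sqrt{\alpha R}}+\frac{\gamma^2+K}{\alpha R}.\qedhere
\]
\end{proof}

The upper bounds rest on two standard arguments.

\begin{lemma}\label{lem:reduce}
The suprema $\POW_K^*$ and $\POW^U$ are unchanged if tests may depend on $y$ only through $r$. The same is true when the design is held fixed.
\end{lemma}

\begin{proof}
Write $V^{-1/2}y=r+r'$ with $r'\in\HH^\perp$. Give $\theta$ the prior under which $V^{-1/2}X\theta$ is $\mathcal N(0,tI)$ on $\HH^\perp$. Given $w$ and $u$, the vector $r'$ is independent of $r$. It is normal with covariance $(1+t)I$ and a mean that is bounded uniformly in $w$, $u$ and $t$. Its law is therefore within $O(t^{-1/2})$ of $\nu_t=\mathcal N(0,(1+t)I)$ in total variation.

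Let $\psi_t(w,r)$ be the average of $\psi$ over $r'\sim\nu_t$. Then $\POW_K(\mu,\psi_t)\ge\POW_K(\mu,\psi)-O(t^{-1/2})$. The test $\psi_t$ inherits \eqref{eq:valid} if $\psi$ satisfies it. It likewise inherits the size requirement defining $\POW^U$, because $\nu_t$ is a mixture over $\theta$ of null laws of $r'$. Let $t\to\infty$.
\end{proof}

\begin{lemma}\label{lem:NP}
Suppose tests $\psi_w$ have sizes $\alpha_w$ under $\mathcal N(0,\Omega)$, with $\sum_w\mu(w)\alpha_w\le\alpha'<1$. Suppose that $(m_w^\top\Omega^{-1}m_w)^{1/2}\le x$ whenever $\psi_w\not\equiv0$. Then the $\mu$-average of the powers against $\mathcal N(m_w,\Omega)$ is at most $\Phi(x-z_{\alpha'})$. In particular $\POW_0^*\le\Phi(\gamma-z_\alpha)$.
\end{lemma}

\begin{proof}
By the Neyman--Pearson lemma the power of $\psi_w$ is at most $\Phi(x-z_{\alpha_w})$. This is increasing and concave in $\alpha_w$, so Jensen's inequality applies. The last claim follows with Lemma~\ref{lem:reduce}.
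\end{proof}

\begin{theorem}\label{thm:upper}
Inequality~\eqref{eq:upper} holds for all $k\ge1$ and $K>0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce} it suffices to consider a randomization test based on $r$. Let $\UU$ attain $I_k$ and put $s=K/(5k)$. Draw $a\sim\mathcal N(0,sP_\UU)$. By \eqref{eq:LM}, $\Prob(|a|^2>K)\le e^{-k}$. So $\POW_K(\mu,\psi)$ is at most $e^{-k}$ plus the power averaged over $a$.

After this averaging, $r\sim\mathcal N(\beta v_w,\Omega)$ with $\Omega=I+sP_\UU$, and
\[
v_w^\top\Omega^{-1}v_w=|v_w^\perp|^2+\frac{|P_\UU v_w|^2}{1+s}\le I_k+\frac{5k}KI_0 .
\]
Integrating \eqref{eq:valid} shows that the average size under $\mathcal N(0,\Omega)$ is at most $\alpha$. Apply Lemma~\ref{lem:NP}.
\end{proof}

\begin{corollary}\label{cor:limit}
Under Assumption~\ref{ass}, \eqref{eq:main} holds. If $\eta>0$, it also holds with $\POW^*_K$ replaced by the power of sequential optimization with $R=\lceil K^2\rceil$.
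\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:upper} with $k=\lceil\sqrt K\rceil$ for the upper bound. If $\eta>0$, then $I_{R-1}>0$ for large $n$, and Theorem~\ref{thm:lower} gives the lower bound. If $\eta=0$, use the test $\psi\equiv\alpha$.
\end{proof}

For the next two theorems, define the likelihood ratio and the dual objective
\[
L_w(g)=\exp\big(\beta\ip{v_w}{g}-\beta^2|v_w|^2/2\big),\qquad
D(\lambda)=\alpha\,\E\lambda(g)+\max_w\E\big(L_w(g)-\lambda(g)\big)_+ ,
\]
where $\lambda\ge0$ is integrable. We have $\psi L_w\le\psi\lambda+(L_w-\lambda)_+$. So, for a test based on $r$,
\begin{equation}\label{eq:dual}
\E\Big[\lambda(g)\sum_w\mu(w)\psi(w,g)\Big]\le\alpha\,\E\lambda(g)\quad\Longrightarrow\quad\POW_0(\mu,\psi)\le D(\lambda).
\end{equation}

\begin{theorem}\label{thm:equiv}
Inequality~\eqref{eq:equiv} holds for all $k\ge1$, with $C(\alpha,\gamma)=e^{\gamma^2}/(2\alpha^2)+(2\gamma)^{1/3}$.
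\end{theorem}

\begin{proof}
Any randomization test can be increased until \eqref{eq:valid} is an equality for every $y$. It then competes in $\POW^U$. This proves the left inequality.

Now consider a test based on $r$ that competes in $\POW^U$. Its rejection probability is $\alpha$ under $r\sim\mathcal N(a,I)$ for every $a\in\UU$. By completeness of the normal location family, its null rejection probability given $P_\UU r$ equals $\alpha$. By \eqref{eq:dual} and Lemma~\ref{lem:reduce}, $\POW^U\le D(\lambda)$ for every $\lambda$ that depends only on $P_\UU g$. It remains to find such a pair $\UU,\lambda$ with $\dim\UU\le k$ and $D(\lambda)$ close to $\POW_0^*$.

\emph{A regularized multiplier.} For $\varepsilon>0$, a design $\mu$ and a square integrable $\lambda\ge0$, put
\[
\Lambda(\lambda,\mu)=\E\Big[\alpha\lambda+\sum_w\mu(w)(L_w-\lambda)_++\frac\varepsilon2\lambda^2\Big].
\]
This is convex, continuous and coercive in $\lambda\in L^2$, and linear in $\mu$ on a finite-dimensional simplex. So it has a saddle point $(\lambda^*,\mu^*)$.

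Let $\lambda_0(g)$ be the smallest minimizer over $t\ge0$ of $\alpha t+\sum_w\mu^*(w)(L_w(g)-t)_+$. By linear programming duality, the minimum is the largest value of $\sum_w\mu^*(w)\psi(w,g)L_w(g)$ allowed by \eqref{eq:valid}. Its expectation is therefore at most $\POW_0^*$. Comparison with $t=0$ gives $\alpha\lambda_0\le\sum_w\mu^*(w)L_w$, so $\E\lambda_0^2\le e^{\gamma^2}/\alpha^2$. Hence
\begin{equation}\label{eq:reg}
D(\lambda^*)\le\Lambda(\lambda^*,\mu^*)\le\Lambda(\lambda_0,\mu^*)\le\POW_0^*+\frac{\varepsilon e^{\gamma^2}}{2\alpha^2}.
\end{equation}

\emph{The subspace.} Let $c_1\ge c_2\ge\cdots$ be the eigenvalues of $\sum_w\mu^*(w)v_wv_w^\top$. Their sum is at most $I_0$. Let $\UU$ be spanned by the first $k$ eigenvectors, or let $\UU=\HH$ if $\dim\HH\le k$. For independent $w,w'\sim\mu^*$,
\begin{equation}\label{eq:overlap}
\E\ip{v_w^\perp}{v_{w'}^\perp}^2=\sum_{j>k}c_j^2\le I_0^2/k .
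\end{equation}
Obtain $g'$ from $g$ by keeping $P_\UU g$ and resampling the rest. Put $\Delta=|\lambda^*(g)-\lambda^*(g')|$.

\emph{Stability of the multiplier.} Let $F_g(t)=\mu^*\{w:L_w(g)>t\}$. Almost surely, $\lambda^*(g)$ minimizes the integrand of $\Lambda(\cdot,\mu^*)$, whose right derivative at $t$ is $\alpha+\varepsilon t-F_g(t)$. Since $F_g$ is nonincreasing,
\[
F_g(t)\ge\alpha+\varepsilon\lambda^*(g)\ \text{ for }0\le t<\lambda^*(g),\qquad
F_g(t)\le\alpha+\varepsilon\lambda^*(g)\ \text{ for }t\ge\lambda^*(g).
\]
So $|F_g-F_{g'}|\ge\varepsilon\Delta$ on an interval of length $\Delta$. Expanding the square below gives
\[
\varepsilon^2\,\E\Delta^3\le\E\int_0^\infty(F_g-F_{g'})^2dt
=2\,\E\big[\min\{L_w(g),L_{w'}(g)\}-\min\{L_w(g),L_{w'}(g')\}\big].
\]
For two jointly lognormal variables with mean one, the expected minimum is $2\Phi(-\sigma/2)$, where $\sigma^2$ is the variance of the logarithm of their ratio. This is a $\phi(0)$-Lipschitz function of $\sigma$. Given $w$ and $w'$, the two values of $\sigma^2$ above differ by $2\beta^2\ip{v_w^\perp}{v_{w'}^\perp}$. With \eqref{eq:overlap} we obtain
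\[
\varepsilon^2\,\E\Delta^3\le2\sqrt2\,\phi(0)\,\beta\,\E\big|\ip{v_w^\perp}{v_{w'}^\perp}\big|^{1/2}\le2\gamma k^{-1/4}.
\]

Now take $\varepsilon=k^{-1/20}$ and $\lambda=\E[\lambda^*(g)\mid P_\UU g]$. Then $\E\lambda=\E\lambda^*$, and
\[
D(\lambda)-D(\lambda^*)\le\E|\lambda-\lambda^*|\le\E\Delta\le(2\gamma)^{1/3}k^{-1/20}.
\]
Together with \eqref{eq:reg}, this proves the right inequality.
\end{proof}

\begin{theorem}\label{thm:pure}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] Put $B=\{e(1+\gamma^2/k)\}^{k/2}$. If $B\alpha<1$, then $\POW_0^*\le\Phi(\beta\sqrt{I_k}-z_{B\alpha})$.
\item[(b)] For each $0<\delta<1$ there is $c=c(\alpha,\gamma,k,\delta)>0$ such that $I_k\le(1-\delta)I_0$ implies $\POW_0^*\le\Phi(\gamma-z_\alpha)-c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\UU$ attain $I_k$, and consider a randomization test based on $r$.

(a) Put $s=\gamma^2/k$. On $\UU$, the density of $\mathcal N(\beta P_\UU v_w,I)$ relative to $\mathcal N(0,(1+s)I)$ is at most $(1+s)^{k/2}e^{\gamma^2/(2s)}=B$. Average $\psi(w,r)$ over $P_\UU r\sim\mathcal N(\beta P_\UU v_w,I)$. The result is a test $\psi_w$ based on $r-P_\UU r$ with the same power. The density bound and \eqref{eq:valid} give $\sum_w\mu(w)\psi_w\le B\alpha$. Apply Lemma~\ref{lem:NP} with means $\beta v_w^\perp$.

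(b) Let $k'=\dim\UU$, which lies between $1$ and $k$. Put $t_0=\exp(\gamma z_\alpha-\gamma^2/2)$ and
\[
\lambda_\varepsilon(g)=t_0\big\{1+\varepsilon\big(|P_\UU g|^2-k'\big)\big\},\qquad0\le\varepsilon\le1/k .
\]
By \eqref{eq:dual}, the power is at most the maximum over $w$ of $f=\alpha t_0+\E(L_w-\lambda_\varepsilon)_+$. For given $k'$, this is a continuous function of $\varepsilon$, $x_1=\beta|P_\UU v_w|$ and $x_2=\beta|v_w^\perp|$ alone. The pair $(x_1,x_2)$ lies in the compact set where $x_1^2+x_2^2\le\gamma^2$ and $x_2^2\le(1-\delta)\gamma^2$.

At $\varepsilon=0$, $f$ is a strictly increasing function of $x_1^2+x_2^2$. It equals $\Phi(\gamma-z_\alpha)$ on the arc $x_1^2+x_2^2=\gamma^2$. The derivative
\[
\partial_\varepsilon f=-t_0\,\E\big[(|P_\UU g|^2-k')\mathbf 1\{L_w>\lambda_\varepsilon\}\big]
\]
is jointly continuous near this arc, since $\Prob(L_w=\lambda_\varepsilon)=0$ there. On the arc, $G=\beta\ip{v_w}{g}/\gamma$ is standard normal, and $\E[|P_\UU g|^2-k'\mid G]=(x_1/\gamma)^2(G^2-1)$. So at $\varepsilon=0$,
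\[
\partial_\varepsilon f=-t_0(x_1/\gamma)^2z_\alpha\phi(z_\alpha)\le-t_0\delta z_\alpha\phi(z_\alpha)<0 .
\]
A small $\varepsilon>0$ therefore lowers $f$ by a uniform amount on a neighborhood of the arc. Outside that neighborhood, $f$ at $\varepsilon=0$ is uniformly below $\Phi(\gamma-z_\alpha)$, and it remains so for small $\varepsilon$. There are finitely many values of $k'$, which completes the proof.
\end{proof}

\begin{corollary}\label{cor:pure}
Under Assumption~\ref{ass}, \eqref{eq:free} and \eqref{eq:smallalpha} hold. In \eqref{eq:smallalpha} the limit in $n$ may be taken as either the upper or the lower limit.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} with $R$ arbitrarily large gives $\liminf_n\POW_0^*\ge\Phi(\gamma\sqrt\eta-z_\alpha)$ when $\eta>0$. With Lemma~\ref{lem:NP}, this proves the ``if'' in \eqref{eq:free} and the first part of \eqref{eq:smallalpha}. If $\eta<1$, then some $\eta_k<1$, and Theorem~\ref{thm:pure}(b) gives the ``only if''.

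If $t^2\eta<1$, fix $k$ with $t^2\eta_k<1$. The factor $B$ grows only polynomially in $z_\alpha$, so $z_{B\alpha}/z_\alpha\to1$. Theorem~\ref{thm:pure}(a) then gives the second part of \eqref{eq:smallalpha}.
\end{proof}

\begin{theorem}\label{thm:comp}
Let $\W=\{-1,+1\}^n$, let $X$ and $V$ be rational, and fix $\varepsilon>0$. For $R\le n-p$, allocations with $J\ge(2/\pi-\varepsilon)I_{R-1}$ can be found in randomized polynomial time. For each fixed $k$, no polynomial time algorithm always finds an allocation with $I(w\mid X)\ge(2/\pi+\varepsilon)I_k$, unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

\begin{proof}
The maximum of a positive semidefinite quadratic form over the cube can be achieved within a factor $2/\pi-\varepsilon$ in randomized polynomial time \citep{Nesterov1998}. With Theorem~\ref{thm:lower} this gives the first claim.

Approximating such a maximum within any constant factor above $2/\pi$ is NP-hard \citep{Briet2017}. Let $A$ be an instance with maximum $M$. After adding a small multiple of the identity we may assume that $A$ is positive definite. Take $p=0$, and let $V^{-1}$ be block diagonal with $m$ copies of $A$.

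Use a maximizer in each block, with independent random signs. Then $v_w$ is a randomly signed sum of $m$ orthogonal vectors of squared length $M$. So $\E|v_w^\perp|^2\ge(m-k)M$ for every $\UU$ of dimension at most $k$, and $I_k\ge(m-k)M$. An allocation as in the statement then has a block of value at least $(2/\pi+\varepsilon)(1-k/m)M$. Take $m$ to be a large constant.
\end{proof}

\begin{theorem}\label{thm:rho}
Let $\gamma>0$ and $1\le\ell\le R-1$. Let $(S_1,\dots,S_R)$ be normal with unit variances, common correlation $\rho\in[0,1)$ and mean $(\gamma,\rho\gamma,\dots,\rho\gamma)$. Let $\POW(\rho)$ be the probability that $S_1>0$ and fewer than $\ell$ of $|S_2|,\dots,|S_R|$ exceed $S_1$. Then $\POW(\rho)$ is strictly decreasing. For $\ell=\lfloor2\alpha R\rfloor$ this is the power function of \citet{Krieger2020}.
\end{theorem}

\begin{proof}
The mean is $\gamma$ times the first column of the covariance matrix. So the density relative to the centered law is $e^{\gamma S_1-\gamma^2/2}$. Work under the centered law, and let $N(t)$ count the $j$ with $|S_j|>t$. Write $|S|_{(j)}$ for the $j$th largest absolute value. By exchangeability and the symmetry $S\mapsto-S$,
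\[
2Re^{\gamma^2/2}\,\POW(\rho)=\E\sum_{j\le\ell}e^{\gamma|S|_{(j)}}=\ell+\int_0^\infty\gamma e^{\gamma t}\,\E\min\{N(t),\ell\}\,dt .
\]
Represent the common factor by $B_\rho$, where $B$ is a standard Brownian motion. Given $B_\rho$, the count $N(t)$ is binomial with $R$ trials and success probability $\pi_\rho=\Prob(|B_1|>t\mid B_\rho)$. For $t>0$, the process $\pi_\rho$ is a martingale with nondegenerate increments.

The map $x\mapsto\E\min\{\mathrm{Bin}(R,x),\ell\}$ has second derivative $-R(R-1)\Prob\{\mathrm{Bin}(R-2,x)=\ell-1\}$, which is negative on $(0,1)$. By Jensen's inequality the integrand strictly decreases in $\rho$. (Orderings of this kind for exchangeable variables appear in \citealp{Shaked1985}.)
\end{proof}

In the next three theorems $V=I$ and $\W=\{-1,+1\}^n$. We write $Q=P_\HH$ and $d=n-p$.

\begin{theorem}\label{thm:rerand}
Suppose $\mu(w)\le e^L2^{-n}$ for all $w$. Then for every randomization test and every $x>0$,
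\[
\POW_0(\mu,\psi)\le\Phi\Big(\beta\big(d+2\sqrt{dx}+2x\big)^{1/2}-z_\alpha\Big)+e^{L-x}.
\]
In particular, if $L=o(n)$, $p/n\to\kappa$ and $\beta=b/\sqrt n$, then $\limsup_n\POW_0\le\Phi(b\sqrt{1-\kappa}-z_\alpha)$.
\end{theorem}

Rerandomizing the balanced completely randomized design with acceptance probability $\pi_a$ gives $L=\log(1/\pi_a)+O(\log n)$.

\begin{proof}
For uniform $w$ and $0<t<1$, the inequality $\cosh s\le e^{s^2/2}$ gives
\[
\E e^{t|v_w|^2/2}=\E e^{\sqrt t\ip wg}\le\E e^{t|g|^2/2}=(1-t)^{-d/2}.
\]
By \eqref{eq:LM}, the allocations with $|v_w|^2>d+2\sqrt{dx}+2x$ have $\mu$-probability at most $e^{L-x}$. Apply Lemmas~\ref{lem:reduce} and~\ref{lem:NP} to the others. For the last claim take $x=L+\sqrt n$.
\end{proof}

\begin{theorem}\label{thm:lev}
Inequalities \eqref{eq:lev1} and \eqref{eq:lev2} hold for all $X$ and $k$. Under the conditions of \eqref{eq:equal}, allocations that achieve \eqref{eq:equal} can be found in randomized polynomial time.
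\end{theorem}

\begin{proof}
Fix $U$. Let $P'$ project onto the columns of $(X,U)$, and put $Q'=I-P'$ and $h_i'=P'_{ii}$. Then $h_i\le h_i'\le1$ and $\sum_i(h_i'-h_i)\le k$.

\citet{Ball2009} proved the following. For every subspace of $\reals^n$, there is a random vector $x$ in its intersection with $[-1,1]^n$ such that $\E xx^\top$ dominates the identity on the subspace. Apply this to the kernel of $P'$, so that $\E x_i^2\ge1-h_i'$. Given $x$, draw independent signs $w_i$ with means $x_i$. Since $P'x=0$,
\[
\E\,w^\top P'w=\E\sum_ih_i'(1-x_i^2)\le\sum_i(h_i')^2\le\sum_ih_i^2+2k .
\]
As $I(w\mid X,U)=n-w^\top P'w$, this proves \eqref{eq:lev1}.

For \eqref{eq:lev2}, let $w$ be the vector of signs of an $\mathcal N(0,Q')$ vector. Indices with $Q'_{ii}=0$ contribute nothing and get arbitrary signs. Put $q=1-\min_ih_i$, so that $Q'_{ii}\le q$. Using $s\arcsin s\ge s^2$ off the diagonal,
\[
\E\,w^\top Q'w=\frac2\pi\sum_{i,j}Q'_{ij}\arcsin\frac{Q'_{ij}}{\sqrt{Q'_{ii}Q'_{jj}}}
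\ \ge\ \frac2{\pi q}\sum_{i,j}(Q'_{ij})^2+\Big(1-\frac2\pi\Big)\sum_iQ'_{ii}.
\]
Both sums on the right equal the rank of $Q'$, which is at least $d-k$. This proves \eqref{eq:lev2}.

The second rounding takes polynomial time. For equal leverages, the vector $x$ in the first can be replaced by any vertex of $[-1,1]^n\cap\ker P'$, which linear programming supplies. A vertex has at most $p+k$ coordinates in $(-1,1)$, so
\[
\E\,w^\top P'w\le(p+k)p/n+k\le\sum_ih_i^2+2k.
\]
Information lies in $[0,n]$. So the best of polynomially many roundings is, with high probability, at least the mean minus one. Use the better of the two methods in each round of Step 1, and apply Theorem~\ref{thm:lower}.
\end{proof}

\begin{theorem}\label{thm:sharp}
There are covariate matrices that include the intercept, have $I_0=n$, and have the following properties.
\begin{enumerate}
\item[(a)] For each odd $m\ge3$, there is a sequence with equal leverages, $p/n\to1/m$ and $I_1\le n-\sum_ih_i^2$. It has $\eta=1-1/m^2$.
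\item[(b)] There is a sequence with equal leverages, $p/n\to1$, $n-p\to\infty$ and $\eta=2/\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Divide the subjects into an even number of blocks of size $m$. Let $\xi$ equal $(-1)^j/m$ on block $j$. Let $X$ span the vectors that are constant on blocks and orthogonal to $\xi$. This space contains the intercept, and $h_i=1/m-1/n$.

An allocation with block sums $(-1)^j$ has $\xi$ as its vector of block means. It is thus orthogonal to $X$, and $I_0=n$. Adding $U=\xi$ gives all the block indicators. Every block sum is odd, so every allocation then loses at least $1/m$ in each block. Hence $I_1\le n-n/m^2\le n-\sum_ih_i^2$. With \eqref{eq:lev1} we get $\eta_k=1-1/m^2$ for all $k\ge1$.

(b) Draw $N$ independent, uniformly distributed orthonormal bases of $\reals^m$. For each basis vector $f$ and each $(s,t)\in\{-1,1\}^2$, create a subject $i$ with $x_i=sf$ and $w_i^0=t$. Then $n=4Nm$ and $\sum_ix_ix_i^\top=(n/m)I$.

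Choose $X$ so that $\HH$ is spanned by $w^0$ and the vectors $(\ip{x_i}{c})_{i\le n}$ with $c\in\reals^m$. The latter vectors are orthogonal to $w^0$, and all of $\HH$ is orthogonal to the intercept. So $1-h_i=(m+1)/n$ for every $i$, and $I_0=n$. Taking $U=w^0$ gives
\[
\frac{I_1}n\le\max_w\frac m{n^2}\Big|\sum_iw_ix_i\Big|^2=m\max_{|c|=1}\Big(\frac1n\sum_i|\ip{x_i}c|\Big)^2 .
\]
As $N\to\infty$, the uniform law of large numbers shows that the right side tends almost surely to $m(\E|f_1|)^2$, with $f$ uniform on the unit sphere. This tends to $2/\pi$ as $m\to\infty$. Letting $N$ grow fast enough with $m$, we can fix bases with $\limsup I_1/n\le2/\pi$. Since $n-p=m+1\to\infty$, \eqref{eq:lev2} gives $\eta_k=2/\pi$ for all $k\ge1$.
\end{proof}

\begin{theorem}\label{thm:planar}
Let $\W=\{-1,+1\}^n$. Suppose the entries of $V^{-1}$ are at most $C_0$ in absolute value, and its nonzero off-diagonal entries form a planar graph of degree at most $C_0$. Then for $1\le p+k\le n$,
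\[
I_k\ge I_0-Cn^{2/3}(p+k)^{1/3},
\]
where $C$ depends only on $C_0$.
\end{theorem}

\begin{proof}
For any $m\ge1$, one can delete $O(n/\sqrt m)$ vertices of a planar graph so that every remaining component has at most $m$ vertices \citep{Lipton1980}. Call these components and the individual deleted vertices the pieces. Take a maximizer of $w^\top V^{-1}w$, whose value is at least $I_0$, and multiply it by an independent random sign on each piece.

The resulting $w$ has $\E\,w^\top V^{-1}w\ge I_0-O(n/\sqrt m)$ and $\operatorname{Cov}(w)\preceq mI$. The operator norm of $V^{-1}$ is bounded. So adjusting for any $p+k$ covariates removes at most $O(m(p+k))$ in expectation. Take $m=(n/(p+k))^{2/3}$.
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $Q=I-X(X^\top X)^{-1}X^\top$. Draw $\zeta\sim\mathcal N(0,Q)$, use the allocation $w=\operatorname{sign}\zeta$, and reject if $\zeta^\top y>z_\alpha|Qy|$. This is a randomization test of level $\alpha$.

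Suppose the leverages are equal and $d=n-p\to\infty$. Let $y=\beta w+X\theta+\z$, where $\z$ is any fixed vector with $\sigma^2=|Q\z|^2/d>0$, and let $\beta=b\sigma/\sqrt n$. Then the power tends to $\Phi(b\sqrt{2/\pi}-z_\alpha)$, uniformly in $\theta$ and $\z$.
\end{theorem}

\begin{proof}
For fixed $y$ we have $\zeta^\top y\sim\mathcal N(0,|Qy|^2)$. So the rejection probability given $w$ satisfies \eqref{eq:valid}.

Under the alternative, $\zeta^\top y=\beta\sum_i|\zeta_i|+\zeta^\top\z$, and $\zeta^\top\z\sim\mathcal N(0,\sigma^2d)$. The sum $\sum_i|\zeta_i|$ has mean $\sqrt{2nd/\pi}$. Its variance is at most $n$ by the Gaussian Poincar\'e inequality. Also $|Qy|$ differs from $\sigma\sqrt d$ by at most $b\sigma$. Hence $\zeta^\top y/|Qy|$ converges in distribution to $\mathcal N(b\sqrt{2/\pi},1)$, uniformly in $\theta$ and $\z$.
\end{proof}

\end{document}
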